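# Polynomial Trajectories in Continuous Normalizing Flow: A Lipschitz Threshold of dπ, Sharp in the Plane and for Degrees One and Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Trajectory polynomial regularization pushes the trajectories of a continuous normalizing flow toward polynomials of degree $d$ in time. It has been argued to cost no expressive power, because straight trajectories can connect any two positive densities. We ask whether this remains true for globally Lipschitz velocity fields, such as standard neural networks. We prove that, in any dimension, a unit-time flow with Lipschitz constant $L<d\pi$ can be replaced by a Lipschitz flow with degree-$d$ trajectories and the same endpoint map. The constant $d\pi$ is optimal in the plane for every $d$, and in every dimension $D\ge2$ for $d=1,2$. In these cases a smooth $d\pi$-Lipschitz field carries the standard Gaussian to a distribution that no Lipschitz flow of degree $d$ generates from it. In the plane, and for $d=1$, this field is a network with two sine neurons. Finally, in the plane with $L>d\pi$, the Lipschitz constant needed for total variation error $\varepsilon$ grows polynomially in $1/\varepsilon$, in the worst case over rescalings of this network.

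## 1 Introduction

A continuous normalizing flow (CNF) transforms a Gaussian by solving an ordinary differential equation (Chen et al. 2018; Grathwohl et al. 2019). Its cost depends on how hard the trajectories are to integrate. Huang and Yeh (2021) lower this cost with trajectory polynomial regularization (TPR), which penalizes the distance between each trajectory and a polynomial of degree $d$. They justify TPR by showing that any two positive densities are connected by a field with straight trajectories, and by infinitely many such fields when $D>1$. On this account, the degree has no effect on what can be represented.

However, those theorems place no bound on the derivatives of the field. A network with Lipschitz activations is globally Lipschitz, whatever its size. The relevant question is therefore which distributions generated by Lipschitz fields are still generated by Lipschitz fields of degree $d$.

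We find a threshold at Lipschitz constant $d\pi$. Below it, no distribution is lost in any dimension. At the threshold, a distribution is lost if $D=2$, or if $D\ge3$ and $d\le2$. This includes the degree $d=1$ used by Huang and Yeh. Our examples exclude every transport map to the target and every finite Lipschitz constant. We do not determine the threshold when both $D\ge3$ and $d\ge3$.

Section 2 gives definitions and earlier work. Section 3 states the three theorems and the ideas behind them. Section 4 applies them to the TPR objective. The proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Background

A field $v:\mathbb R^D\times[0,1]\to\mathbb R^D$ is *$L$-Lipschitz* if it is continuous and $|v(y,t)-v(y',t)|\le L|y-y'|$ for all $y,y',t$. It is *Lipschitz* if this holds for some finite $L$. Its flow $F_t$ solves $\partial_tF_t(x)=v(F_t(x),t)$ with $F_0(x)=x$. The difference $z(t)=F_t(x')-F_t(x)$ of two trajectories satisfies
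$$|\dot z|\le L|z|. \tag{1}$$
Thus $\log|z|$ and the direction $z/|z|$ both move with speed at most $L$.

Let $\gamma=N(0,I_D)$. The field *generates* the distribution $(F_1)_\#\gamma$. It has *degree $d$* if every trajectory $t\mapsto F_t(x)$ is a polynomial of degree at most $d$. We write $\nabla F$ for the Jacobian matrix and $\|\cdot\|$ for the operator norm, and we set $\mathrm{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$.

### 2.2 Related work

Marzouk, Ren and Zech (2025) bound the derivatives of straight fields for smooth densities that are bounded above and below on compact domains. Our examples show that on the whole space a straight Lipschitz field need not exist, even when a curved one does. Tsimpos et al. (2025) reduce the Lipschitz constant for a fixed transport map by rescheduling time.

Other works study particular training schemes. Tsimpos, Sharp and Marzouk (2026) give obstructions to straight flows induced by processes with independent endpoints. Pham et al. (2026) give a maximum-rotation criterion for the straightness of two-step rectified flow, together with examples in which that coupling is not straight. The case $d=1$ of our Theorem 1 is an elementary criterion of this kind, and we do not claim it as new. Salmona et al. (2022) and Tam et al. (2026) prove derivative lower bounds that apply to all generators, whatever their trajectories.

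The closest ancestor of our planar argument is due to Chodosh et al. (2015). They compare the turning of boundary tangents to show that certain planar optimal transport maps are discontinuous. Freedman and He (1988) use rotation to bound the number of factors in a decomposition of the logarithmic spiral map. The weights in (2) below are a standard way to separate the terms of a polynomial, as in patchworking (Viro 2006).

Our results differ in two respects. They separate polynomial from unrestricted Lipschitz flows at the level of the generated distribution. They also identify the exact constant at which the separation begins, in the cases listed above.

## 3 Method

To make trajectories polynomial, we combine $d+1$ snapshots of a given flow:
$$\Psi_t=\sum_{j=0}^d Q^{j(d-j)}\,t^j(1-t)^{d-j}\,F_{j/d},\qquad Q=\frac{4e^{\pi}}{\cos(L/(2d))}. \tag{2}$$

**Theorem 1.** *Let $D,d\ge1$ and $L<d\pi$. For every $L$-Lipschitz field, (2) is the flow of a degree-$d$ field with Lipschitz constant at most $d(d+1)Q^d$, and $\Psi_1=F_1$.*

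For the converse we use the Taylor–Green vortex, padded with zeros:
$$u(y)=(-\cos y_1\sin y_2,\ \sin y_1\cos y_2,\ 0,\dots,0).$$
Its first two components are $\frac12\sin(y_1+y_2)(-1,1)+\frac12\sin(y_1-y_2)(1,1)$, so it is a network with two sine neurons. In these two coordinates,
$$\nabla u=\cos y_1\cos y_2\,J+\sin y_1\sin y_2\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}. \tag{3}$$
Hence $u$ is divergence-free and $1$-Lipschitz. For $\lambda>0$, let $\mu_{L,\lambda}$ be the distribution generated by the $L$-Lipschitz field $L\lambda\,u(y/\lambda)$.

**Theorem 2.** *Let $D\ge2$ and $d\ge1$, and assume that $D=2$ or $d\le2$. There is a smooth $d\pi$-Lipschitz field whose distribution is generated by no Lipschitz field of degree $d$. If $D=2$ or $d=1$, the field $d\pi u$ has this property.*

*Moreover, if $D=2$, $K\ge2$, and a $K$-Lipschitz field of degree $d$ generates $\mu_{L,1}$, then $L\le d\pi-\pi/K$.*

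The last statement shows that the constant in Theorem 1 must blow up as $L\uparrow d\pi$. For $d=1$, both bounds have order $1/(\pi-L)$.

In the plane, the obstruction also limits approximation. Let $\mathrm{err}_d(K,\mu)$ be the infimum of $\mathrm{TV}(\mu',\mu)$ over all $\mu'$ generated by $K$-Lipschitz fields of degree $d$.

**Theorem 3.** *Let $D=2$, $d\ge1$ and $L>d\pi$. There is $C=C(L,d)$ such that, for all $K\ge2$,*
$$K^{-C}\le\sup_{\lambda>0}\mathrm{err}_d(K,\mu_{L,\lambda})\le CK^{-1/7}.$$
*For the single target $\mu_{L,1}$, the error is at least $\exp(-C\log^2K)$.*

The idea of Theorem 1 is that two consecutive terms of (2) dominate at each time. Between consecutive snapshots a pair of points turns by less than $\pi$, so these two terms cannot cancel.

The difficulty in Theorems 2 and 3 is that a competing flow may use any transport map. That map differs from ours by a Gaussian-preserving map. We show that a bi-Lipschitz map of this kind nearly preserves large spheres. In the plane, a large circle passes through vortices of both signs, and sliding points along the circle cannot undo both. Some pair must therefore turn by almost $L$, whereas a polynomial of degree $d$ turns by less than $d\pi$. In higher dimensions we replace winding by the Hopf map for $d=1$, and by the degree of a vortex ring for $d=2$.

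## 4 Consequences for density estimation

TPR minimizes $L_0+\alpha L_p$, where $L_0$ is the negative log-likelihood and $L_p$ is the expected error of a polynomial fit at sampled times. Suppose that at least $d+2$ times are used, with the interior ones sampled uniformly, and that the data density is positive. By continuity, $L_p=0$ exactly when the field has degree $d$. Reversing time preserves both the degree and the Lipschitz constant, so the direction of integration does not matter.

If the data come from an $L$-Lipschitz CNF with $L<d\pi$, Theorem 1 supplies a Lipschitz field that minimizes both terms. For the smooth positive densities of Theorem 2, $L_0$ has a Lipschitz minimizer, but no Lipschitz field minimizes both terms. In particular, for $d=1$ and every $D\ge2$, none of the infinitely many straight solutions for $\mu_{\pi,1}$ is a network with Lipschitz activations, although two neurons fit this distribution exactly.

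The obstruction uses regions of low Gaussian density, and our exponent $C$ is large. These results are therefore compatible with the good test losses reported for TPR.

## 5 Conclusion

Among Lipschitz fields, each degree of the trajectory polynomial accommodates a further $\pi$ of Lipschitz constant. This guarantee cannot be improved in the plane, or for degrees one and two in any dimension $D\ge2$. We leave open the threshold for $D,d\ge3$ and the exact exponent in Theorem 3.

## A Proofs

### A.1 Proof of Theorem 1

Put $\sigma=\cos(L/(2d))$, $\kappa=\sigma/4$, $c_j=Q^{j(d-j)}$ and $b_j(t)=c_jt^j(1-t)^{d-j}$. Fix $x\ne x'$ and $0<t<1$, and set
$$a_j=F_{j/d}(x')-F_{j/d}(x),\qquad m_j=b_j(t)|a_j|,\qquad m=m_k=\max_j m_j.$$
By (1), consecutive vectors $a_j$ make an angle of at most $L/d$, and their lengths differ by a factor of at most $e^\pi$.

**Separation of trajectories.** The ratios $r_j=m_{j+1}/m_j$ satisfy $r_{j+1}/r_j\le e^{2\pi}Q^{-2}=\kappa^2$. If $k$ has two neighbors, then $m_{k-1}m_{k+1}\le\kappa^2m^2$, so the smaller of these two terms is at most $\kappa m$. Maximality of $m_k$ also gives $m_{k\pm(1+i)}\le\kappa^{2i}m$ for $i\ge1$. The terms other than $m_k$ and its larger neighbor therefore sum to at most
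$$\Big(\kappa+\frac{2\kappa^2}{1-\kappa^2}\Big)m\le2\kappa m=\frac{\sigma m}2.$$
The sum of the two remaining vectors $b_ja_j$ has length at least $\sigma m$, by projection onto their bisector. Hence
$$|\Psi_t(x')-\Psi_t(x)|\ge\frac{\sigma m}{2}\ge\sigma2^{-d-1}e^{-L}|x'-x|. \tag{4}$$
The outer inequality extends to $t=0,1$ by continuity. It shows that $\Psi_t$ is injective with closed image. The image is also open, by invariance of domain, so $\Psi_t$ is bijective. By (4), $\Psi_t^{-1}(y)$ is jointly continuous in $(y,t)$. Thus $w(\cdot,t)=(\partial_t\Psi_t)\circ\Psi_t^{-1}$ is a continuous field.

**The Lipschitz constant.** We have $|\dot b_j|\le jb_j/t+(d-j)b_j/(1-t)$, and
$$\frac{b_j}t=b_j+\frac{c_j}{c_{j-1}}b_{j-1}\quad(j\ge1),\qquad \frac{b_j}{1-t}=b_j+\frac{c_j}{c_{j+1}}b_{j+1}\quad(j<d).$$
Both ratios of weights are at most $Q^{d-1}$, so $|\dot b_j||a_j|\le2de^\pi Q^{d-1}m$. Summing over $j$ and using (4) gives
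$$|\partial_t\Psi_t(x')-\partial_t\Psi_t(x)|\le d(d+1)Q^d\,|\Psi_t(x')-\Psi_t(x)|.$$
This is the claimed bound for $w$. Finally, $\Psi_0=\mathrm{id}$ and $\Psi_1=F_1$. ∎

### A.2 Proof of Theorem 2

#### The plane

For a planar flow $\Psi$ and $x\ne x'$, let $W_\Psi(x,x')$ be the net change in the argument of $\Psi_t(x')-\Psi_t(x)$ over $[0,1]$. It is continuous in $(x,x')$. Let $B_r$ be the open disc of radius $r$ about the origin.

**Lemma 1.** *Let $\Psi$ be the flow of a planar $K$-Lipschitz field of degree $d$, with $K\ge2$. Then $\Psi_1$ is $e(4K)^d$-bi-Lipschitz, and $|W_\Psi|\le d\pi-\pi/K$.*

*Proof.* Let $z(t)=\Psi_t(x')-\Psi_t(x)$. By (1), $|z|\le e|z(0)|$ on $[0,1/K]$. By the extremal property of the Chebyshev polynomial $T_d$, a real polynomial of degree at most $d$ that is bounded by $1$ on this interval is at most $T_d(2K-1)\le(4K)^d$ at $t=1$. Applying this to the component of $z$ along $z(1)$ gives $|z(1)|\le e(4K)^d|z(0)|$. Time reversal gives the opposite bound.

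Now regard $z$ as a complex polynomial with roots $a_j+ib_j\notin[0,1]$. Then $W_\Psi=\sum_j\alpha_j$, where
$$\operatorname{Im}\frac{\dot z}z=\sum_j\frac{b_j}{(t-a_j)^2+b_j^2},\qquad\alpha_j=\int_0^1\frac{b_j\,dt}{(t-a_j)^2+b_j^2}\in(-\pi,\pi).$$
Suppose that $W_\Psi>d\pi-\pi/K$; the negative case follows by conjugation. Then there are $d$ roots, and every $\alpha_j>\pi-\pi/K\ge\pi/2$. This forces $b_j>0$ and $0<a_j<1$. Evaluating at $t=a_1$ gives $1/b_1\le K$. By concavity of the arctangent,
$$\alpha_1=\arctan\frac{a_1}{b_1}+\arctan\frac{1-a_1}{b_1}\le2\arctan\frac K2=\pi-2\arctan\frac2K\le\pi-\frac\pi K,$$
a contradiction. ∎

**Lemma 2.** *Let $\gamma_\beta=N(0,I_2/\beta)$, and let $G$ be an $M$-bi-Lipschitz homeomorphism of the plane. Let $0<\delta\le1$ and $\beta\delta(R-1)\ge2\log(2M^2)$. If*
$$\mathrm{TV}(G_\#\gamma_\beta,\gamma_\beta)<\frac{\beta\delta^2}{64M^2}e^{-\beta(R+1)^2/2}, \tag{5}$$
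*then*
$$B_{R-\delta}\subset G(B_R)\subset B_{R+\delta}. \tag{6}$$

*Proof.* If (6) fails, then for $(H,r)=(G,R)$ or $(G^{-1},R-\delta)$ there is a point $x$ with $|x|<r$ and $|H(x)|\ge r+\delta$. The disc $A$ of radius $\delta/(4M)$ about $x$ has mass at least
$$q=\frac{\beta\delta^2}{32M^2}e^{-\beta(r+\delta/4)^2/2}.$$
Its image lies within $\delta/4$ of $H(x)$, so
$$\gamma_\beta(H(A))\le\frac{\beta\delta^2}{32}e^{-\beta(r+3\delta/4)^2/2}\le qM^2e^{-\beta r\delta/2}\le \frac q2.$$
The total variation is then at least $q/2$, contradicting (5). ∎

**Lemma 3.** *Let $F$ be the planar flow of $Lu$, let $\Psi$ be the flow of any planar Lipschitz field, and put $G=F_1^{-1}\circ\Psi_1$. Suppose that (6) holds with $0<\delta\le1$, $R\ge41/\delta$ and $R\in2\pi\mathbb Z$. Then some pair has*
$$|W_\Psi|\ge L-C_L\delta^{2/3},\qquad C_L=9Le^{2L}+2.$$

*Proof.* The Jordan curve $G(\partial B_R)$ surrounds the origin and lies in the annulus $R-\delta\le|y|\le R+\delta$. It has a subarc whose polar angle goes from $\pi$ to $0$ while staying in $[0,\pi]$. Stop this subarc when it first reaches $y_1=2\pi$, and start it at the last earlier point with $y_1=-2\pi$. Call the result $c(s)$, $0\le s\le1$. On it we have $|y_2-R|\le2\delta$, because
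$$\sqrt{(R-\delta)^2-4\pi^2}\ge R-\delta-\frac{4\pi^2}{R-\delta}\ge R-2\delta.$$

On the convex set $\{0\le s<s'\le1\}$, choose a continuous argument $\theta(s,s')$ of $c(s')-c(s)$. Since $c(0)$ is the unique leftmost point, we can arrange that $|\theta(0,s')|<\pi/2$ for all $s'$. If $s'>0$ is the first hitting time of a vertical line, then $c(s')-c(s)$ points to the right for every $s<s'$. For such $s'$, continuity gives $|\theta(s,s')|<\pi/2$ for all $s<s'$.

Put $\rho=\delta^{1/3}$. For $k=-1,0,1$, let $s_k$ and $s_k'$ be the first hitting times of $y_1=k\pi-\rho$ and $y_1=k\pi+\rho$. Then
$$|\theta(s_k,s_k')|\le\frac{4\delta}{2\rho}=2\rho^2. \tag{7}$$
Both points lie within $3\rho$ of the equilibrium $p_k=(k\pi,R)$, so their trajectories under $F$ stay within $3e^L\rho$ of it. By (3), $\|\nabla u(p_k+h)-(-1)^kJ\|\le|h|^2$. The difference of the two trajectories solves $\dot z=L\bar Az$, where $\bar A$ is the average of $\nabla u$ over the segment between them. Its angular speed is $L\langle Jz,\bar Az\rangle/|z|^2$. Therefore
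$$|W_F(c(s_k),c(s_k'))-(-1)^kL|\le9Le^{2L}\rho^2. \tag{8}$$

Write $x(s)=G^{-1}(c(s))=Re^{i\alpha(s)}$. The function $\alpha$ is strictly monotone and varies by less than $2\pi$. So, for a fixed choice of sign, $\phi(s,s')=\frac12(\alpha(s)+\alpha(s'))\pm\frac\pi2$ is an argument of $x(s')-x(s)$. Since $\Psi_1(x(s))=F_1(c(s))$, the continuous function
$$W_\Psi(x(s),x(s'))+\phi(s,s')-W_F(c(s),c(s'))-\theta(s,s')$$
takes values in $2\pi\mathbb Z$. It is therefore constant.

The three numbers $\phi(s_k,s_k')$ are monotone in $k$. Choose $k=\pm1$ with $\phi(s_k,s_k')\ge\phi(s_0,s_0')$. Then (7) and (8) give
$$W_\Psi(x(s_0),x(s_0'))-W_\Psi(x(s_k),x(s_k'))\ge2L-2C_L\rho^2.$$
One of these two pairs has the required winding. ∎

Suppose now that a $K$-Lipschitz field of degree $d$ generates $\mu_{L,1}$, with $K\ge2$. Then $G$ is bi-Lipschitz and preserves $\gamma$. For each $\delta$, Lemma 2 applies with $\beta=1$ and all large $R$. Lemmas 1 and 3 give $L-C_L\delta^{2/3}\le d\pi-\pi/K$. Letting $\delta\to0$ proves all the planar assertions.

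#### A limit at infinity

From now on, $F$ denotes the time-one map of the field under consideration. Suppose that a Lipschitz field of degree $d$, with flow $\Psi$, generates $F_\#\gamma$. Then $H=\Psi_1^{-1}\circ F$ preserves $\gamma$ and is $M$-bi-Lipschitz for some $M$. It maps the ball of radius $r$ about $y$ to a set lying between the balls of radii $r/M$ and $Mr$ about $H(y)$. Comparing masses as $r\to0$ yields
$$\big||H(y)|^2-|y|^2\big|\le2D\log M. \tag{9}$$

**Lemma 4.** *Suppose that $|y_n|\to\infty$, $y_n/|y_n|\to\xi$ and $H(y_n)/|y_n|\to\eta$. Suppose also that, for each $p$, we have $F(y_n+p)=y_n+F(p)$ for all large $n$. Then $|\eta|=1$, and there are $c>0$ and Lipschitz maps $P_t:\mathbb R^D\to\mathbb R^D$, polynomial of degree at most $d$ in $t\in[0,1]$, such that*
$$P_1=F-F(0),\qquad\langle\eta,P_0(p)\rangle=\langle\xi,p\rangle,\qquad|P_t(p)-P_t(p')|\ge c|p-p'|.$$

*Proof.* The maps $P_{n,t}(p)=\Psi_t(H(y_n+p))-\Psi_t(H(y_n))$ fix the origin and are bi-Lipschitz uniformly in $n$ and $t$. By Arzelà–Ascoli, a subsequence converges locally uniformly at $d+1$ distinct times. By interpolation it converges at all times. The limit $P_t$ has the first and third properties. By (9), $|\eta|=1$ and, for fixed $p$,
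$$|H(y_n)+P_{n,0}(p)|^2-|H(y_n)|^2=|y_n+p|^2-|y_n|^2+O(1).$$
Dividing by $2|y_n|$ and passing to the limit gives the second property. ∎

#### Degree one

Let $\mathrm{Rot}_\theta$ rotate the first two coordinates by $\theta$. We use the following classical fact (Whitehead 1942). For $D\ge2$, the map
$$S^1\times S^{D-1}\to S^{D-1},\qquad(\theta,\xi)\mapsto\mathrm{Rot}_\theta\,\xi,$$
is not homotopic to any map independent of $\theta$. Indeed, such a homotopy would make its Hopf construction null-homotopic. That construction is, up to sign, the $(D-2)$-fold suspension of the Hopf map, which is nonzero in $\pi_{D+1}(S^D)$.

Take the field $\pi u$, with flow $F_t$, and suppose that $d=1$ above. By Arzelà–Ascoli, along a subsequence $H(n\xi)/n$ converges uniformly on $S^{D-1}$ to a continuous map $\eta(\xi)$. For each $\xi$, apply Lemma 4 along this subsequence, with $y_n$ a point of $2\pi\mathbb Z^D$ nearest to $n\xi$.

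Here $P_t=(1-t)P_0+tP_1$. By Rademacher's theorem, $\nabla P_t(p)$ exists for almost every $p$, and its singular values are at least $c$. Hence
$$|(1-t)\xi+t\,\nabla F(p)^{\top}\eta(\xi)|=|\nabla P_t(p)^\top\eta(\xi)|\ge c.$$
The left side is continuous in $p$, so it is at least $c$ for every $p$. Setting $A(\tau)=\nabla F(\tau,0,\dots,0)^{-\top}$, we obtain
$$(1-t)A(\tau)\xi+t\,\eta(\xi)\ne0\qquad\text{for all }\tau\in[0,\pi],\ \xi\in S^{D-1},\ t\in[0,1]. \tag{10}$$

The points with $\tau=0$ and $\tau=\pi$ are equilibria. By (3), $\nabla F_t$ equals $\mathrm{Rot}_{\pi t}$ at the first and $\mathrm{Rot}_{-\pi t}$ at the second. So $A$ is a closed loop. The square $(\tau,t)\mapsto\nabla F_t(\tau,0,\dots,0)^{-\top}$ deforms it, through invertible matrices, into the full turn $\mathrm{Rot}_\theta$ with $\theta$ running from $\pi$ to $-\pi$. But after normalization, (10) is a homotopy from $A(\tau)\xi/|A(\tau)\xi|$ to $\eta(\xi)$, which is independent of $\tau$. This contradicts the fact above.

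#### Degree two

We may assume that $D\ge3$. Let $\xi$ be the last basis vector, and write $y=r\omega+\zeta\xi$ with $r\ge0$ and $\omega\perp\xi$ a unit vector. We first build one compactly supported field for each $j\ge1$.

**A vortex ring.** Choose a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$, vanishes beyond some $\ell$, and satisfies $|s\chi'(s)|\le1/j$. Whenever $\|X\|\le1$ and $b>0$, the map $y\mapsto\chi(|y|/b)Xy$ is $(1+1/j)$-Lipschitz. Define
$$V(y)=g_1\omega+g_2\xi,\qquad(g_1,g_2)=\chi(|z|)Jz,\qquad z=(r-2\ell,\zeta).$$
In an orthonormal frame, $\nabla V$ is block diagonal, with blocks $\nabla g$ and $(g_1/r)I_{D-2}$. On the support, $|g_1|\le\ell\le r$. So $V$ is smooth, $(1+1/j)$-Lipschitz, and supported in $|y|\le3\ell$.

Let $\Theta_\tau$ be the flow of $V$, and let $\Delta=\{r\le2\ell,\ \zeta=0\}$. Each point of the rim $\partial\Delta$ is fixed, and there $\nabla\Theta_\tau$ is the rotation by $\tau$ in the $(\omega,\xi)$-plane. In particular, $\nabla\Theta_\pi\,\xi=-\xi$ on the rim. Moreover,
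$$p\mapsto\frac{\nabla\Theta_\pi(p)\xi}{|\nabla\Theta_\pi(p)\xi|}\quad\text{has degree }\pm1\text{ as a map }\Delta/\partial\Delta\to S^{D-1}. \tag{11}$$
To see this, consider the normalized vector $\nabla\Theta_\tau(p)\xi$ on $\Delta\times[0,\pi]$. Its restriction to the boundary has degree zero. It is constant on the bottom face. On the side it equals $\cos\tau\,\xi-\sin\tau\,\omega$, which covers the sphere once. So the top face has degree $\pm1$.

**The field.** Choose skew-symmetric matrices $X_j$ with $\|X_j\|\le1$ such that the vectors $-e^{\pi X_j}\xi$ are dense in $S^{D-1}$. Choose a smooth $\psi_j$ supported in $(0,\frac12)$ with $0\le\psi_j\le2\pi/(1+1/j)$ and $\tau_j=\int\psi_j\to\pi$. The field
$$U_j(y,t)=\psi_j(t)\,V(y)+\psi_j(t-\tfrac12)\,\chi\big(|y|/(3\ell)\big)X_jy$$
is smooth, compactly supported and $2\pi$-Lipschitz. Near $\Delta$, its time-one map is $e^{\tau_jX_j}\Theta_{\tau_j}$. Since $V$ is $2$-Lipschitz, the Jacobian of this map differs from $e^{\pi X_j}\nabla\Theta_\pi$ by $O(\pi-\tau_j)$, with an absolute constant.

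Place copies of $U_j$ at the points $o_j+kN_j\xi$, $k\in\mathbb Z$. Take the integers $N_j$ large, and let $o_j\in\xi^\perp$ tend to infinity quickly, so that the supports are disjoint and locally finite and the columns lie in disjoint cylinders. The sum of all copies is our smooth $2\pi$-Lipschitz field.

Suppose that a Lipschitz field of degree two generates the same distribution. Each column is periodic, so Lemma 4 applies to a subsequence of $y_n=n!\,\xi$. It gives $\eta$, $c$ and $P_t$. Choose $j$ large with $-e^{\pi X_j}\xi$ close to $\eta$. Then there is a rotation $O$ with $O\xi=-\eta$ such that $E(p)=O\nabla\Theta_\pi(p)$ satisfies
$$\|E(p)-\nabla F(o_j+p)\|<c/4\qquad(p\in\Delta).$$
For $p\in\partial\Delta$, the matrix $E(p)$ is orthogonal and $E(p)\xi=\eta$.

**A family of parabolas.** Let $S=\{\nu\in S^{D-1}:\langle\nu,\xi\rangle\ge0\}$. For small $\rho>0$, define continuous functions $h,a,f_0$ on $\Delta\times S$ by
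$$\frac{P_t(o_j+p+\rho\nu)-P_t(o_j+p)}\rho=(1-t)^2h+2t(1-t)a+t^2f_0.$$
This vector has length at least $c$, and $f_0$ is within $c/2$ of $f(p,\nu)=E(p)\nu$. Therefore
$$Z_t=(1-t)^2h+2t(1-t)a+t^2f\ne0\qquad(0\le t\le1). \tag{12}$$
Lemma 4 also gives $\langle\eta,h\rangle=\langle\xi,\nu\rangle\ge0$.

Replace $(h,a,f)$ by $(h/|h|,\ a/\sqrt{|h||f|},\ f/|f|)$. Up to a positive factor, this only rescales the variable $t/(1-t)$, so (12) persists. Condition (12) is also stable under small uniform perturbations. We may thus assume that $h$ and $a$ are smooth, $|h|=1$, and $\langle\eta,h\rangle>0$.

On $\partial\Delta\times S$, the map $\tilde h=E(p)^{-1}h$ takes values in the interior of $S$, and $h=f$ exactly when $\tilde h=\nu$. Identify $S$ with the closed unit ball by stereographic projection, with $\xi$ at the center. By Sard's theorem, after a further small perturbation of $h$, zero is a regular value of $\nu-\tilde h$. Its zero set $\Sigma$ is a closed oriented manifold of dimension $D-2$.

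The homotopy $\nu-s\tilde h$, $0\le s\le1$, has no zeros on $\partial\Delta\times\partial S$. Hence $\Sigma$, suitably oriented, is homologous to $\partial\Delta\times\{\xi\}$ in $\partial\Delta\times S$. So there is a smooth chain $Y'$ in $\partial\Delta\times S$ such that $Y=\Delta\times\{\xi\}+Y'$ has boundary $\Sigma$.

**The contradiction.** Take a $(D-1)$-form on $S^{D-1}$ with integral $1$, supported where $\langle\eta,\cdot\rangle<0$. Its radial pullback $\Omega$ to $\mathbb R^D\setminus\{0\}$ is closed. By (12) and Stokes' theorem on $Y\times[0,1]$,
$$\int_Yf^*\Omega-\int_Yh^*\Omega=\pm\int_{\Sigma\times[0,1]}Z^*\Omega.$$
The map $h$ misses the support of $\Omega$, and so does $f$ on $Y'$. By (11), the left side is therefore $\pm1$. On $\Sigma$ we have $h=f$, and thus $Z_t=Z_{1-t}$. The reflection $t\mapsto1-t$ reverses orientation, so the right side is zero. This contradiction completes the proof of Theorem 2. ∎

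### A.3 Proof of Theorem 3

**Lower bounds.** Fix $\delta\in(0,1]$ with $C_L\delta^{2/3}\le L-d\pi$. The change of variables $y\mapsto y/\lambda$ preserves Lipschitz constants, degrees and total variation. It turns the field $L\lambda u(y/\lambda)$ into $Lu$, and $\gamma$ into $\gamma_\beta$ with $\beta=\lambda^2$.

In these variables, let $F_t$ be the flow of $Lu$, and let $\Psi_t$ be the flow of a $K$-Lipschitz field of degree $d$. The error of $\Psi$ is $\mathrm{TV}(G_\#\gamma_\beta,\gamma_\beta)$, where $G=F_1^{-1}\circ\Psi_1$. By Lemma 1, $G$ is $M$-bi-Lipschitz with $M=e^{L+1}(4K)^d$. By Lemmas 1 and 3, (6) fails for every $R\in2\pi\mathbb Z$ with $R\ge41/\delta$. For such $R$, Lemma 2 shows that the error is at least the right side of (5), provided that $\beta\delta(R-1)\ge2\log(2M^2)$.

Take the smallest such $R$, and take $\beta=\log(2M^2)$. The error is then at least
$$\frac{\delta^2}{64M^2}(2M^2)^{-(R+1)^2/2}\ge K^{-C}.$$
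For $\lambda=1$, take $\beta=1$ and $R=O(\log K)$ instead. This gives $\exp(-C\log^2K)$.

**Upper bound.** We construct a straight field. The constants here depend only on $L$. The time-one map $F$ of $L\lambda u(y/\lambda)$ preserves area, fixes the origin and is $e^L$-bi-Lipschitz. Put $s=2e^L$. The image of $\mu_{L,\lambda}$ under $y\mapsto y/s$ is $g\gamma$, where
$$g(y)=s^2\exp\Big(\tfrac12|y|^2-\tfrac12|F^{-1}(sy)|^2\Big)\le s^2e^{-3|y|^2/2},\qquad|\nabla\log g(y)|\le C|y|.$$
For $0<\varepsilon\le1$, let $h=(1-\varepsilon)g+\varepsilon$. Then $\mathrm{TV}(h\gamma,g\gamma)\le\varepsilon$, $\varepsilon\le h\le C$, and $|\nabla h|\le C$. Hence, for some $B=O(1/\varepsilon)$ with $B\ge1$, we have $|\nabla\log h|\le B$. Under $h\gamma$, the density of $y_1$ and the conditional density of $y_2$ given $y_1$ are both within a factor $B$ of the standard normal density $\varphi$.

Let $Q_1,Q_2$ be their distribution functions, and let $\Phi$ be that of $\varphi$. The Knothe–Rosenblatt map $T=(\Phi^{-1}(Q_1),\Phi^{-1}(Q_2))$ takes $h\gamma$ to $\gamma$. Its derivatives are $\partial_jT_i=\partial_jQ_i/\mathcal I(Q_i)$, where $\mathcal I=\varphi\circ\Phi^{-1}$ is concave, symmetric about $\frac12$, and zero at $0$ and $1$.

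The quantities $\min(Q_i,1-Q_i)$ and $\min(\Phi(y_i),1-\Phi(y_i))$ are within a factor $B$ of each other. By concavity, so are $\mathcal I(Q_i)$ and $\varphi(y_i)$. The logarithmic derivative of the conditional density in $y_1$ is at most $2B$ in absolute value, so $|\partial_1Q_2|\le2B\min(Q_2,1-Q_2)$. Since $\mathcal I(q)\ge\sqrt{2/\pi}\,\min(q,1-q)$, we obtain
$$B^{-2}\le\partial_iT_i\le B^2,\qquad|\partial_1T_2|\le3B,\qquad\partial_2T_1=0.$$

It follows that $N_t(y)=(1-t)T(y)+tsy$ is a triangular diffeomorphism with $\|(\nabla N_t)^{-1}\|=O(B^5)$. The field defined by $w(N_t(y),t)=sy-T(y)$ has straight trajectories and Lipschitz constant $O(B^7)=O(\varepsilon^{-7})$. It generates a distribution within $\varepsilon$ of $\mu_{L,\lambda}$, uniformly in $\lambda$. Taking $\varepsilon$ of order $K^{-1/7}$ proves the bound for large $K$. For bounded $K$, it follows from $\mathrm{TV}\le1$. ∎
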